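\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\usepackage[capitalise]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\newcommand{\first}{\mathsf{first}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\pot}{\mathrm{pot}}

\title{The Optimal Approximate Potential for Weighted\\ Congestion Games with Convex or Concave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact reach of the potential method in weighted congestion games with nondecreasing costs, each convex or concave. Let one large player and a stream of infinitesimal players arrive at a resource, and let $\rho$ be the largest factor by which their total payment can change when the large player comes last instead of first. We construct a $\rho$-approximate potential, so $\rho$-approximate pure Nash equilibria exist whenever $\rho$ is finite. On each resource, the potential depends only on the sum of the users' weights and the sum of their squares.

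We prove two converses for every class of such costs that is closed under scaling of both axes, with weights and strategy sets unrestricted. First, for every $\alpha<\rho$, moves that improve by a factor of $\alpha$ can cycle, so no potential of any form does better. Second, for every $\alpha<1+(\rho-1)/14$, some game has no $\alpha$-approximate equilibrium. Thus one formula gives the convergence threshold of every such class exactly, and the distance of its existence threshold from $1$ up to an absolute constant.
\end{abstract}

\section{Introduction}

In a weighted congestion game, each player selects a set of resources, and the price of a resource is determined by the total weight on it. When all weights are equal, Rosenthal's potential~\cite{Ros73} decreases with every improving move, and so pure Nash equilibria exist. With unequal weights they may not. The usual remedy is to ask for an \emph{$\alpha$-approximate} equilibrium, in which no player can divide her cost by more than $\alpha$, and to obtain one by minimizing an \emph{approximate potential}.

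Several such potentials have been designed, mostly for one family of costs at a time. Giannakopoulos and Po\c{c}as~\cite{GP20} gave a single potential that reproduces or improves many of the resulting bounds, together with a tool that reads a guarantee off analytic properties of the costs. Their conditions are sufficient ones, which leaves two questions. Given a class of cost functions, what is the best factor that \emph{any} potential can certify? And how far is that factor from the point where approximate equilibria really cease to exist?

We study both questions for all nondecreasing convex and concave costs. For classes closed under scaling, we answer the first by a closed formula and the second up to an absolute constant.

\subsection{Related Work}

Exact equilibria exist for affine costs, by a potential of Fotakis, Kontogiannis and Spirakis~\cite{FKS05}. Harks and Klimm~\cite{HK12} proved that affine and certain exponential families are the only classes of continuous costs with this guarantee.

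Most work on approximate equilibria concerns polynomials of degree $d$ with nonnegative coefficients. Hansknecht, Klimm and Skopalik~\cite{HKS14} obtained the factor $d+1$, and the factors $4/3$, $1.785$ and $2.326$ for $d=2,3,4$. Caragiannis and Fanelli~\cite{CF19} lowered the general bound to $d$. Christodoulou et al.~\cite{CGGPW20} showed that a factor of $\Omega(\sqrt d/\log d)$ is unavoidable. For nondecreasing concave costs, the factor $3/2$ appears in~\cite{HKS14} and, with a bound on the social cost, in~\cite{GP20}. Chen and Roughgarden~\cite{CR09} gave nearly matching bounds for fair cost sharing, whose costs are decreasing and lie outside our scope.

The two closest papers are~\cite{HKS14} and~\cite{GP20}. The potential of~\cite{HKS14} adds up the payments of a resource's users as they arrive in order of weight. That of~\cite{GP20} is the integral of the cost plus a separate correction for each user. We take from the former the idea of comparing orders of arrival, and from the latter the resource-by-resource form of the argument. The two statistics that our potential uses are those of the affine potential of~\cite{FKS05}. Our lower bounds combine geometrically spaced weights, as in~\cite{CR09}, with gadgets that set one heavy player against many light ones, as in~\cite{CGGPW20}. Closure under scaling is the assumption under which Bhawalkar, Gairing and Roughgarden~\cite{BGR14} proved tight bounds on the Price of Anarchy.

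\subsection{Our Results and Techniques}

To a cost function $c$ we attach its \emph{order ratio} $\rho(c)$ (\cref{def:rho}). For convex $c$ it is
\[
\rho(c)=\sup_{0<u\le y}\ \frac{u\,c(y)+\int_0^{y-u}c}{u\,c(u)+\int_u^y c},
\]
and for concave $c$ the fraction is inverted. Let $\CC$ be a class of nondecreasing costs, each convex or concave, and let $\rho$ be the supremum of their order ratios. We prove the following.
\begin{itemize}
\item If $\rho<\infty$, then in every game with costs from $\CC$, moves that improve by a factor of more than $\rho$ cannot cycle. Moreover, some $\rho$-approximate equilibrium has social cost at most $3\rho^2$ times the optimum (\cref{th:existence}).
\item If $\CC$ is closed under scaling, then for every smaller factor such moves can cycle (\cref{th:cycles}).
\item If $\CC$ is closed under scaling, then $\alpha$-approximate equilibria can fail to exist for every $\alpha<1+(\rho-1)/14$ (\cref{th:nonexistence}).
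\end{itemize}
Since $\rho(c)=1$ only for affine $c$, the last statement is a quantitative form of the Harks--Klimm theorem for these classes. \Cref{table} lists some special cases.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
&&\multicolumn{2}{c}{This paper}\\
\cmidrule(l){3-4}
Costs & Previous work & Best potential, $\rho$ & Existence threshold\\
\midrule
Any scale-closed class & & the order ratio & in $[1+\frac{\rho-1}{14},\,\rho]$\\
Degree $2$ & $\le 4/3$~\cite{HKS14} & $\approx1.306$ & $\ge1.24$\\
Degree $3$ & $\le 1.785$~\cite{HKS14} & $\approx1.759$ & $\ge1.62$\\
Degree $4$ & $\le 2.326$~\cite{HKS14} & $\approx2.309$ & $\ge2.10$\\
Degree $d$ & $\le d$, $\Omega(\frac{\sqrt d}{\log d})$~\cite{CF19,CGGPW20} & see \eqref{eq:poly} & $\ge d-O(\log d)$\\
Concave & $\le 3/2$~\cite{HKS14,GP20} & $(1+\sqrt3)/2$ & $\ge 6/5$\\
Queue, linearized at $1-\varepsilon$ & & $\sim 1/\big(\varepsilon\sqrt{2\ln(1/\varepsilon)}\big)$ & $\Theta(\rho)$\\
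\bottomrule
\end{tabular}
\caption{Approximation factors for nondecreasing costs, each convex or concave. In every row, $\rho$ is also an upper bound on the existence threshold.}
\label{table}
\end{table}

The order ratio describes the simplest interaction between players of different sizes. The main difficulty is to show that no sequence of arrivals and departures, by any number of players of any sizes, is worse. We do so by replacing the users of a resource with a single fictitious player, whose weight is the \emph{Euclidean} norm of their weights, and enough infinitesimal players to make up the load. The potential is then the value of an optimization problem in two variables.

We do not determine the existence threshold exactly. It remains open whether it always equals $\rho$, even for quadratic costs. Our lower bounds also use large weight ratios and general strategy sets.

\section{Model and Notation}

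A \emph{weighted congestion game} has finitely many players and resources. Player $i$ has a weight $w_i>0$ and a nonempty family of strategies, each a set of resources. In a profile $s$, the \emph{load} $x_e(s)$ is the total weight using resource $e$. Player $i$ has cost $C_i(s)=\sum_{e\in s_i}c_e(x_e(s))$, and the social cost is $C(s)=\sum_iw_iC_i(s)$.

For $\alpha\ge1$, a deviation from $s_i$ to $s_i'$ is an \emph{$\alpha$-move} if $C_i(s)>\alpha\, C_i(s_i',s_{-i})$. A profile with no $\alpha$-move is an \emph{$\alpha$-equilibrium}. As in~\cite{GP20}, it is an \emph{$(\alpha,\beta)$-equilibrium} if its social cost is also within a factor $\beta$ of the minimum.

Call $c:\R_+\to\R_+$ \emph{admissible} if it is nondecreasing and either convex or concave. The value $c(0)$ plays no role in a game, so we take $c$ to be continuous. We write $c'$ for the right derivative and $F(x)=\int_0^xc$. A class $\CC$ is \emph{scale-closed} if, along with $c$, it contains $x\mapsto\mu c(\lambda x)$ for all $\lambda,\mu>0$.

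The \emph{existence threshold} $\ex(\CC)$ is the infimum of all $\alpha$ such that every game with costs in $\CC$ has an $\alpha$-equilibrium. The \emph{convergence threshold} $\pot(\CC)$ is the infimum of all $\alpha$ such that no such game has a cycle of $\alpha$-moves. A finite game has no such cycle exactly when some function of the profile decreases with every $\alpha$-move. So $\pot(\CC)$ is the limit of the potential method, and $\ex(\CC)\le\pot(\CC)$.

\subsection{The Order Ratio}

Suppose a player of weight $u$ and infinitesimal players of total weight $y-u$ arrive at an empty resource. Each pays her weight times the price just after her arrival. If the large player comes first or last, the total payment is, respectively,
\[
\first(u,y)=u\,c(u)+F(y)-F(u),\qquad \last(u,y)=u\,c(y)+F(y-u).
\]

\begin{definition}[Order Ratio]\label{def:rho}
For admissible $c\not\equiv0$, let
\[
\rho(c)=\sup\ \max\left\{\frac{\last(u,y)}{\first(u,y)},\frac{\first(u,y)}{\last(u,y)}\right\},
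\]
where the supremum is over $0<u\le y$ with $c(y)>0$. Put $\rho(0)=1$ and $\rho(\CC)=\sup_{c\in\CC}\rho(c)$.
\end{definition}

A player of weight $u$ who arrives on top of a load $b$ pays more than infinitesimal players would. The difference is
\begin{equation}\label{eq:Delta}
\Delta(u,b)=u\,c(b+u)-\int_b^{b+u}c=\int_0^u s\,c'(b+s)\,ds .
\end{equation}
It satisfies
\begin{align}
\Delta(u+v,b)&=\Delta(u,b)+u\,[c(b+u+v)-c(b+u)]+\Delta(v,b+u),\label{eq:split}\\
\last(u,y)-\first(u,y)&=\Delta(u,y-u)-\Delta(u,0).\label{eq:diff}
\end{align}
Hence $\last\ge\first$ for convex $c$, and $\last\le\first$ for concave $c$. Also, $\rho(c)=1$ if and only if $c$ is affine.

Let $\kappa(c)=\sup_y y\,c(y)/F(y)$. Then
\begin{equation}\label{eq:kappa}
\kappa(c)/3\le\rho(c)\le\kappa(c).
\end{equation}
The upper bound holds because $\first$ and $\last$ both lie in $[F(y),\,y\,c(y)]$. For the lower bound, concave costs have $\kappa\le2$. For convex costs, $y\,c(y/2)\le F(y)$ gives $\first(y/2,y)\le\frac32F(y)$, while $\last(y/2,y)\ge\frac12y\,c(y)$.

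\section{The Main Tool}\label{sec:tool}

\begin{theorem}\label{th:potential}
Let $c$ be admissible and $\alpha>\rho(c)$. There is a function $\phi(A,x)$, defined for $0\le A\le x$, such that $\phi(0,0)=0$ and, for all $v>0$,
\[
v\,c(x+v)\ \le\ \phi\big(\sqrt{A^2+v^2},\,x+v\big)-\phi(A,x)\ \le\ \alpha\,v\,c(x+v).
\]
\end{theorem}

We may assume $c\not\equiv0$. To treat both shapes at once, we use the following conventions.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& $\preceq$ means & ``best'' means & $a$ & $\tau$\\
\midrule
$c$ convex & $\le$ & largest & $\alpha$ & $1/\alpha$\\
$c$ concave & $\ge$ & smallest & $1/\alpha$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Let $\gamma=a-1$. In both cases $0\preceq\gamma$, and the functions $c'$, $\gamma c$ and $\Delta(u,\cdot)$ are nondecreasing with respect to $\preceq$. For $0\le u\le y$ define
\[
K(u,y)=\Delta(u,y-u)-\gamma F(y)=u\,c(y)+F(y-u)-aF(y).
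\]
The hypothesis on $\alpha$ gives
\begin{equation}\label{eq:hyp}
K(u,y)-a\Delta(u,0)=\last(u,y)-a\,\first(u,y)\preceq0 .
\end{equation}

Think of $K(u,y)$ as belonging to a player who occupies the load interval $[y-u,y]$. The next lemma assigns to each interval a marginal price for \emph{squared} weight. It is proved in the Appendix.

\begin{lemma}[Sliding]\label{lem:slide}
There are numbers $p[b,y]$, for $0\le b<y$, with the following properties, where $u=y-b$.
\begin{enumerate}
\item[(a)] $p[b,y]\preceq c'(y)$, and $p[b_1,y_1]\preceq p[b,y]$ whenever $[b_1,y_1]\subseteq[b,y]$.
\item[(b)] If $y'=y+\tau(u'-u)$ and $0\le u'\le y'$, then $K(u',y')\succeq K(u,y)+\frac12p[b,y]\,(u'^2-u^2)$.
\item[(c)] $\Delta(u,b)-\gamma\int_b^yc\ \preceq\ \frac12p[b,y]\,u^2-\frac12\gamma u\,c(b)$.
\end{enumerate}
\end{lemma}
We refer to the passage from $(u,y)$ to $(u',y')$ in (b) as \emph{sliding to $u'$}.

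\paragraph{The potential.}
A \emph{plan} for the state $(A,x)$ is a pair $(V,y)$ with $V\ge0$ and $y\ge x+V$. Its \emph{value} is
\begin{equation}\label{eq:value}
\gamma F(x)+K(W,y)-a\Delta(V,x),\qquad\text{where } W=\sqrt{A^2+V^2}.
\end{equation}
In the convex case, a plan describes a possible future of the resource. A player of weight $V$ arrives and merges with the fictitious player $A$, infinitesimal players raise the load to $y$, and the merged player leaves. The \emph{trivial plan} $(0,x)$ has value $\Delta(A,x-A)$. Let $G(A,x)$ be the best value of a plan.

This best value is attained. To see this, put $Z=x+V$. We have $0\le Z-W\le x$ and $0\le\partial_uK(u,y)\le c(y)$. By \eqref{eq:split}, also $0\le\Delta(Z,0)-\Delta(V,x)\le x\,c(y)$. So \eqref{eq:value} differs from $\last(Z,y)-a\,\first(Z,y)$ by $O(1+c(y))$. The latter quantity is $\preceq0$, and since $\alpha>\rho(c)$, its absolute value is at least a positive constant times $F(y)\ge y\,c(y)/\kappa(c)$. Plans with large $y$ are therefore worse than the trivial plan, and compactness applies. By \eqref{eq:hyp}, $G(0,0)=0$.

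The next lemma shows that, in a suitable best plan, the new player $V$ contributes little.

\begin{lemma}\label{lem:plan}
Every state $(A,x)$ has a best plan $(V,y)$ such that either $V=0$ or, with $Z=x+V$ and $p=p[y-W,y]$,
\begin{gather}
c'(t)\preceq a\,c'(t)\preceq p\quad\text{for }0<t<Z,\qquad m:=\int_x^Z(p-ac')\preceq\gamma c(x),\label{eq:opt}\\
\tfrac12pV^2-a\Delta(V,x)\preceq\tfrac12\gamma V c(x).\label{eq:recoup}
\end{gather}
\end{lemma}

\begin{proof}
Take a best plan with $V>0$. For $0<V_1<V$, slide $(W,y)$ to $W_1=\sqrt{A^2+V_1^2}$. The top $y$ drops by at most $W-W_1\le V-V_1$, to some $y_1$, so $(V_1,y_1)$ is a plan. It is no better than $(V,y)$. Hence
\[
\tfrac12a\,c'(x+V_1)(V^2-V_1^2)\preceq a[\Delta(V,x)-\Delta(V_1,x)]\preceq K(W,y)-K(W_1,y_1)\preceq\tfrac12p(V^2-V_1^2).
\]
This gives the first part of \eqref{eq:opt}.

Next slide $(W,y)$ to $Z\ge W$ and apply \eqref{eq:hyp}. We get $K(W,y)\preceq a\Delta(Z,0)-\frac12p(Z^2-W^2)$. Here $Z^2-W^2=2xV+x^2-A^2$. Expand $\Delta(Z,0)$ by \eqref{eq:split} and use $F(x)+\Delta(x,0)=x\,c(x)$. This yields
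\begin{align*}
G(A,x)&\preceq\Delta(x,0)-\tfrac12p(x^2-A^2)+x\,(\gamma c(x)-m)\\
&\preceq\Delta(A,0)+x\,(\gamma c(x)-m),
\end{align*}
where the second step uses \eqref{eq:Delta} and $c'\preceq p$ on $(0,x]$. If $m\succeq\gamma c(x)$, then $G(A,x)\preceq\Delta(A,x-A)$. In that case the trivial plan is also best, and we choose it. Otherwise \eqref{eq:opt} holds.

Finally, \eqref{eq:Delta} and the monotonicity of $c'$ give $\Delta(V,x)\succeq\frac12V[c(Z)-c(x)]$. So the left side of \eqref{eq:recoup} is $\preceq\frac12mV$.
\end{proof}

\begin{proof}[Proof of \cref{th:potential}]
Put $U=\sqrt{A^2+v^2}$ and $X=x+v$. We show that
\begin{equation}\label{eq:goal}
\Delta(v,x)\ \preceq\ G(U,X)-G(A,x)\ \preceq\ a\Delta(v,x)+\gamma\int_x^Xc .
\end{equation}
Then the increment of $F(x)+G(A,x)$ lies between $v\,c(X)$ and $a\,v\,c(X)$. We can take $\phi=F+G$ in the convex case and $\phi=\alpha(F+G)$ in the concave case.

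\medskip\noindent\emph{The right inequality.}
Let $(V,y)$ be a best plan for $(U,X)$, and put $V'=\sqrt{v^2+V^2}$. Then $(V',y)$ is a plan for $(A,x)$ with the same $W$. Substituting $s^2=v^2+t^2$ in \eqref{eq:Delta} gives
\[
\Delta(V',x)-\Delta(v,x)=\int_0^Vt\,c'\big(x+\sqrt{v^2+t^2}\big)\,dt\preceq\Delta(V,X).
\]
Comparing the values of the two plans proves the inequality.

\medskip\noindent\emph{The left inequality.}
Let $(V,y)$ be the plan for $(A,x)$ from \cref{lem:plan}. Put $b=y-W$, $Z=x+V$ and
\[
P=G(A,x)=\Delta(W,b)-\gamma\int_x^yc-a\Delta(V,x).
\]
We need a plan for $(U,X)$ of value $\succeq P+\Delta(v,x)$. If $W=0$, then $P\preceq0$ and $U=v$, so the trivial plan suffices. Otherwise put $p=p[b,y]$, and note that \eqref{eq:recoup} also holds when $V=0$.

\medskip\noindent\emph{Case 1: $V\ge v$.}
We use a new player of weight $V-v$. The merged weight $W'$ then satisfies $W'^2=W^2-2v(V-v)$. Slide $(W,y)$ towards $W'$. If the top reaches $Z$ on the way, keep it there and go on decreasing the weight. On that second stretch, $\partial_uK(u,Z)=\int_{Z-u}^Zc'\preceq pu$ by \eqref{eq:opt}. We obtain $y'\ge Z$ with $K(W',y')\succeq K(W,y)-pv(V-v)$. By \eqref{eq:split}, the plan $(V-v,y')$ gives
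\[
G(U,X)-P\ \succeq\ a\Delta(v,x)+\gamma\int_x^Xc-v\int_X^Z(p-ac').
\]
The last integral is $\preceq m\preceq\gamma c(x)$ by \eqref{eq:opt}. So the right side is $\succeq a\Delta(v,x)\succeq\Delta(v,x)$.

\medskip
In the remaining cases $V<v$, so $U^2-W^2=v^2-V^2>0$. All the plans that we use for $(U,X)$ will have first entry $0$.

\medskip\noindent\emph{Case 2: $V<v$ and $b\le X-U$.}
The trivial plan has value
\[
\Delta(U,X-U)\succeq\Delta(W,b)+\int_W^Us\,c'(X-U+s)\,ds .
\]
Substitute $s^2=A^2+t^2$ with $t\in[V,v]$. Since $U-s\le v-t$, we have $X-U+s\ge x+t$. So the integral is $\succeq\Delta(v,x)-\Delta(V,x)$. This suffices, because $P\preceq\Delta(W,b)-\Delta(V,x)$.

\medskip\noindent\emph{Case 3: $V<v$ and $X-U<b\le x$.}
The union of $[b,y]$ and $[x,X]$ is $[b,Y]$, where $Y=\max\{X,y\}$. Its length $R$ is less than $U$. Their intersection is $[x,x+T]$, where $T=\min\{X,y\}-x\ge V$. We have
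\begin{align*}
\Delta(R,b)+\Delta(T,x)&=\Delta(W,b)+\Delta(v,x)+(x-b)\,[c(Y)-c(y)],\\
U^2-R^2&=T^2-V^2-2(x-b)(Y-y).
\end{align*}
For $y\ge X$ these are immediate, as $R=W$ and $T=v$. For $y<X$ they follow from \eqref{eq:Delta} and $R-v=W-T=x-b$.

Slide $(R,Y)$ to $U$. Since $p[b,Y]\succeq p$, this gives $G(U,X)\succeq\Delta(R,b)-\gamma\int_X^Yc+\frac12p(U^2-R^2)$. By the two identities,
\begin{align*}
G(U,X)-P-\Delta(v,x)\ \succeq\ &(x-b)\,\big[c(Y)-c(y)-p(Y-y)\big]\\
&+\Big[\tfrac12pT^2-\Delta(T,x)+\gamma\int_x^{x+T}c\Big]-\Big[\tfrac12pV^2-a\Delta(V,x)\Big].
\end{align*}
The first bracket is $\succeq0$ because $p\preceq c'(y)$. The second is $\succeq\frac12\gamma Tc(x)$ by \cref{lem:slide}(a) and (c), since $[x,x+T]\subseteq[b,y]$. The third is $\preceq\frac12\gamma Vc(x)$ by \eqref{eq:recoup}. As $T\ge V$, the total is $\succeq0$.

\medskip\noindent\emph{Case 4: $V<v$ and $b>x$.}
Put $p_1=p[x,X]$, and suppose first that $p\preceq p_1$. By \cref{lem:slide}(c) and \eqref{eq:recoup},
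\[
P\preceq\tfrac12pW^2-\tfrac12\gamma Wc(b)-a\Delta(V,x)\preceq\tfrac12pA^2+\tfrac12\gamma\,[Vc(x)-Wc(b)]\preceq\tfrac12p_1A^2 .
\]
Sliding $(v,X)$ to $U$ gives $G(U,X)\succeq\Delta(v,x)+\frac12p_1A^2$, as required.

Otherwise $p\succ p_1$. Then $[b,y]\not\subseteq[x,X]$ by \cref{lem:slide}(a), so $y>X$. Sliding $(W,y)$ to $U$ therefore gives a plan for $(U,X)$, and
\begin{align*}
G(U,X)-P&\succeq\gamma\int_x^Xc+a\Delta(V,x)+\tfrac12p(v^2-V^2)\\
&\succeq\gamma\int_x^Xc+\tfrac12p_1v^2-\tfrac12\gamma v\,c(x)\ \succeq\ \Delta(v,x).
\end{align*}
The last two steps use \eqref{eq:recoup} with $V<v$, and then \cref{lem:slide}(c).
\end{proof}

The passage from resources to games is the usual one; compare~\cite[Lemma~1]{GP20}.

\begin{theorem}\label{th:existence}
Suppose all costs of a weighted congestion game are admissible and have order ratio at most $\rho<\infty$. Then the game has no cycle of $\rho$-moves, and it has a $(\rho,3\rho^2)$-equilibrium.
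\end{theorem}

\begin{proof}
Fix $\alpha>\rho$, take $\phi_e$ from \cref{th:potential}, and let
\[
\Phi(s)=\sum_e\phi_e\Big(\big(\textstyle\sum_{i:\,e\in s_i}w_i^2\big)^{1/2},\ x_e(s)\Big).
\]
If player $i$ deviates and produces $s'$, then $\Phi(s')-\Phi(s)\le w_i[\alpha C_i(s')-C_i(s)]$. So every $\alpha$-move decreases $\Phi$. Adding the users of $e$ one at a time shows that its term lies between $\int_0^{x_e}c_e$ and $\alpha x_ec_e(x_e)$. By \eqref{eq:kappa}, $C/(3\rho)\le\Phi\le\alpha C$. Hence a minimizer of $\Phi$ is an $(\alpha,3\rho\alpha)$-equilibrium. There are finitely many profiles and moves, so both claims follow by letting $\alpha\downarrow\rho$.
\end{proof}

\section{Lower Bounds}

In this section every player has two disjoint strategies. The \emph{surplus} of a switch on a set of resources is what the player now pays for them, minus $\alpha$ times what she would pay for them after switching. A switch is an $\alpha$-move exactly when its total surplus is positive.

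\subsection{No Better Potential}

\begin{theorem}\label{th:cycles}
Every scale-closed class $\CC$ of admissible costs has $\pot(\CC)=\rho(\CC)$.
\end{theorem}

\begin{proof}
By \cref{th:existence}, it remains to build a cycle of $\alpha$-moves for $1\le\alpha<\rho(\CC)$. By scaling and continuity, some $c\in\CC$ has a ratio above $\alpha$ in \cref{def:rho} at $u=1$ and a rational $y>1$. Write $y=1+k/q$ with $q$ large.

There are levels $j=0,\dots,L$, each with $M$ players of weight $q^{-j}$. The strategies of a level are indexed by $n\in\mathbb Z_{2M}$, and strategy $n$ belongs to player $n\bmod M$. In round $n$, that player of each level switches from strategy $n-M$ to strategy $n$. This schedule is periodic.

A \emph{link} of length $k'<M-1$ joins a heavier level to a lighter one. It consists of $2M$ resources $e_n$ with a common cost function. Resource $e_n$ lies in the strategies $n+1,\dots,n+k'$ of the lighter level. In the heavier level it lies in strategy $n$ (a \emph{heavy-first} link) or in strategy $n+k'+1$ (a \emph{heavy-last} link). All users of $e_n$ arrive before any leaves, and they leave in their order of arrival. So all switches in one level have the same surplus on the link.

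Give a link of length $k$ between levels $j$ and $j+1$ the cost $x\mapsto Bq^jc(q^jx)$. Its surpluses, multiplied by the player's weight and divided by $B$, are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
& heavier level & lighter level\\
\midrule
heavy-first & $c(y)-\alpha c(1)$ & $\frac1q\sum_{r=1}^k[c(r/q)-\alpha c(1+r/q)]$\\[2pt]
heavy-last & $c(1)-\alpha c(y)$ & $\frac1q\sum_{r=1}^k[c(1+r/q)-\alpha c(r/q)]$\\
\bottomrule
\end{tabular}
\end{center}
As $q\to\infty$, the row sums tend to $\last(1,y)-\alpha\,\first(1,y)$ and $\first(1,y)-\alpha\,\last(1,y)$. So for large $q$, one type of link takes $Bf\ge0$ from one level and gives $Bg$ to the other, with $g>f$. Choose $\theta>1$ with $\theta f<g$. Join consecutive levels by links of this type, with $B=1,\theta,\dots,\theta^{L-1}$ in the direction of the transfer. Every inner level now has positive surplus. One end level has weighted surplus $-f$, and the other has $\theta^{L-1}g$.

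We close the chain with one link of the opposite type between levels $0$ and $L$. Both $\first(1,y)$ and $\last(1,y)$ lie in $[y\,c(0),y\,c(y)]$, so $c(y)>\alpha c(\eta y)$ for some negative power $\eta$ of $q$.
\begin{itemize}
\item If level $L$ has the deficit, use a heavy-last link of length $\eta q^L$ and cost $B_0c(yx)$. It gives level $L$ at least $B_0\eta\,[c(y)-\alpha c(\eta y)]$ and takes at most $B_0\alpha c(2y)$ from level $0$.
\item If level $0$ has the deficit, use a heavy-first link of length $q^L/\eta$ and cost $B_0c(\eta yx)$. It gives level $0$ at least $B_0[c(y)-\alpha c(\eta y)]$ and takes at most $B_0\alpha c(2y)/\eta$ from level $L$.
\end{itemize}
These bounds do not depend on $L$. Choose $B_0$ so that the gain exceeds $f$, then $L$ so that $\theta^{L-1}g$ exceeds the loss, and finally $M$ large enough for all links. Every scheduled switch is then an $\alpha$-move.
\end{proof}

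\subsection{Games Without Approximate Equilibria}

To rule out equilibria we must also control the profiles in which players have moved out of turn.

\begin{theorem}\label{th:nonexistence}
Let $\CC$ be a scale-closed class of admissible costs. For every $1\le\alpha<1+(\rho(\CC)-1)/14$, some game with costs in $\CC$ has no $\alpha$-equilibrium. Hence
\[
\frac{\rho(\CC)-1}{14}\ \le\ \ex(\CC)-1\ \le\ \rho(\CC)-1 .
\]
\end{theorem}

\paragraph{The skeleton.}
Both constructions have the following form, with a cost $c$, integers $q,k,L,M$ and coefficients $B_0=1,B_1,\dots,B_L$. Each player's strategies are called $0$ and $1$. Let $M_j=M+j(k-1)$.
\begin{itemize}
\item There is a \emph{root} player of weight $1$. For $1\le j\le L$, level $j$ has players $1,\dots,M_j$ of weight $q^{-j}$.
\item For $0\le j<L$ and $1\le i\le M_j$ there is a \emph{window}, consisting of two resources $e^0,e^1$ of cost $B_jc(q^jx)$. Its \emph{owner} is player $i$ of level $j$, or the root if $j=0$. Its \emph{members} are the players $i,\dots,i+k-1$ of level $j+1$, who have \emph{ranks} $1,\dots,k$. The owner's strategy $b$ contains $e^b$, and each member's strategy $b$ contains $e^{1-b}$.
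\item There are two \emph{feedback} resources $z^0,z^1$. Resource $z^b$ lies in strategy $b$ of the root and of every player in level $L$.
\end{itemize}

For convex $c$, let $\sigma(c)=\sup\{c(2x)/c(x):c(x)>0\}$. If $c$ is not constant, then it is unbounded and $c(2x)\ge2c(x)-c(0)$, so $\sigma(c)\ge2$.

\begin{lemma}\label{lem:convexlb}
Let $c$ be nonconstant, nondecreasing and convex, and let $\alpha\ge1$. Suppose that, for some $u<y\le2u$,
\begin{equation}\label{eq:convexlb}
\last(u,y)>\alpha\,\first(u,y)+\frac{\alpha^2-1}{\sigma(c)-1}\,\Delta(y-u,u).
\end{equation}
Then some game whose costs are scalings of $c$ has no $\alpha$-equilibrium.
\end{lemma}

\begin{proof}
We may assume that $u=1$, that $y=1+k/q$ with $k\le q$, and that \eqref{eq:convexlb} holds with an attained ratio $s=c(2x_0)/c(x_0)>1$ in place of $\sigma(c)$. For $1\le r\le k$ and $1\le h<k$, put
\begin{gather*}
\ell_r=\alpha c\Big(1+\frac rq\Big)-c\Big(\frac{k+1-r}q\Big)\ge0,\qquad
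\lambda_h=\frac{\alpha+1}{s-1}\Big[c(y)-c\Big(1+\frac hq\Big)\Big],\\
f=\sum_r\ell_r+(\alpha-1)\sum_h\lambda_h,\qquad g=c(y)-\alpha c(1).
\end{gather*}
As $q\to\infty$ with $y$ fixed, $g-f/q$ tends to the difference between the two sides of \eqref{eq:convexlb}. So we can fix $q\ge2$ and $0<\theta<1$ with $f<\theta qg$. Let $B_j=(\theta q)^j$.

Since $c$ is unbounded, it has a scaling $c_0$ with $c_0(1)-\alpha c_0(\eta)=1$ for some $\eta\in(0,1)$. The feedback resources have cost $B_Lg\,c_0$. Take $M=\lfloor\eta q^L/2\rfloor$, with $L$ so large that
\[
M_L\,q^{-L}\le\eta\qquad\text{and}\qquad M>\alpha B_L\,c_0(2).
\]

We add \emph{pair} resources to each level $j+1$. There is one for each pair of integers $(i,i+h)$ with $1\le h<k$ and $\lambda_h>0$ such that at least one entry is a player. It lies in strategy $0$ of player $i$ and in strategy $1$ of player $i+h$, where these players exist. Its cost is a scaling of $c$ that equals $B_j\lambda_h$ for one user and $sB_j\lambda_h$ for two.

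The game is invariant under exchanging $0$ with $1$ and reversing the numbering in each level. So it suffices to rule out an $\alpha$-equilibrium in which the root plays $0$. We show that in such an equilibrium all of level $j+1$ plays $1$, for $j=L-1,\dots,0$ in turn.

Suppose not, and let $i$ be the first player of level $j+1$ who plays $0$. Let $H$ be the set of $h\in\{1,\dots,k-1\}$ such that player $i+h$ exists and plays $1$. We add up the surplus of player $i$ in three parts.

\emph{Her own window.} If $j+1<L$, all its members play $1$, so her surplus there is $B_{j+1}g$. If $j+1=L$, she instead has surplus at least $B_Lg\,[c_0(1)-\alpha c_0(\eta)]=B_Lg$ on the feedback resources.

\emph{Windows of which she is a member.} Consider the window in which she has rank $r$. Put $H_r=\{h\in H:h\le k-r\}$ and $n=|H_r|$. Whatever the owner plays, her surplus divided by $B_j$ is at least
\[
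c\Big(\frac{k+1-r-n}q\Big)-\alpha c\Big(1+\frac{r+n}q\Big)\ \ge\ -\ell_r-\sum_{h\in H_r}(\delta_{k+1-r}+\alpha\delta_{r+h}).
\]
Here $\delta_t=c(1+\frac tq)-c(1+\frac{t-1}q)$, and the inequality holds because the increments of $c$ are nondecreasing. The right side is nonpositive, so it is also a valid bound when this window does not exist. For fixed $h$, each of $\delta_{k+1-r}$ and $\delta_{r+h}$ sums over $r\le k-h$ to $c(y)-c(1+h/q)$. So these windows contribute at least
\[
-B_j\Big[\sum_r\ell_r+(s-1)\sum_{h\in H}\lambda_h\Big].
\]

\emph{Pair resources.} She now shares $(i,i+h)$ exactly when $h\in H$. After switching she is alone on every $(i-h,i)$, by the choice of $i$. Her surplus is therefore
\[
B_j\Big[(s-1)\sum_{h\in H}\lambda_h-(\alpha-1)\sum_h\lambda_h\Big].
\]

The three parts add up to at least $B_{j+1}g-B_jf>0$, a contradiction. So all of level $1$ plays $1$. But then the root has surplus at least $Mg-\alpha B_Lg\,c_0(2)>0$.
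\end{proof}

For concave costs the forcing runs in the other direction, from heavy players to light ones.

\begin{lemma}\label{lem:concavelb}
Let $c$ be nondecreasing and concave, and let $\alpha\ge1$. Suppose that, for some $u>0$,
\begin{equation}\label{eq:concavelb}
2c(u)+c(3u/2)>\alpha\,[2c(3u/2)+c(u/2)].
\end{equation}
Then some game whose costs are scalings of $c$ has no $\alpha$-equilibrium.
\end{lemma}

\begin{proof}
We may assume $u=1$ and, after increasing $\alpha$ slightly, $\alpha>1$. Put $g=c(3/2)-\alpha c(1/2)$ and $f=\alpha c(3/2)-c(1)>0$. Then \eqref{eq:concavelb} says that $g>2f$. Choose $\theta\in(2,g/f)$, and use the skeleton with $k=1$, $q=2$, $M=2^{L+1}$ and $B_j=\theta^j$. The feedback resources have cost $\varepsilon B_Lc(x/2)$, where $\varepsilon=f/(\alpha c(3/2))$. Their load is at most $3$.

Suppose the root plays $b$ in an $\alpha$-equilibrium. Consider a player of level $j+1$ who plays $1-b$ while the owner of her window plays $b$. Her surplus on that window is $B_jg$. On her remaining resources it is at least $-B_{j+1}f$, so she has an $\alpha$-move. By induction, all levels play $b$. The root then has surplus at least $\varepsilon\theta^Lg-2^{L+1}f$, which is positive for large $L$.
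\end{proof}

\begin{proof}[Proof of \cref{th:nonexistence}]
Choose $c\in\CC$ with $\rho(c)-1>14(\alpha-1)$.

Suppose $c$ is convex. By \cref{lem:convexaux}(a) in the Appendix, there are $u<y\le2u$ such that $R=\last(u,y)/\first(u,y)$ satisfies $R-1>7(\alpha-1)$. Put $\kappa=y\,c(y)/F(y)$. Then $\alpha\le R\le\kappa$, and $\Delta(y-u,u)\le\frac12y\,c(y)\le\frac12\kappa\,\first(u,y)$. By \cref{lem:convexaux}(b),
\[
\frac{\alpha^2-1}{\sigma(c)-1}\cdot\frac{\Delta(y-u,u)}{\first(u,y)}\le(\alpha-1)\frac{\kappa(\kappa+1)}{2(\sigma(c)-1)}\le6(\alpha-1).
\]
So \eqref{eq:convexlb} holds, and \cref{lem:convexlb} applies.

If $c$ is concave, then \eqref{eq:concavelb} holds for some $u$ by \cref{lem:concaveaux} in the Appendix, and \cref{lem:concavelb} applies.
\end{proof}

\section{Applications}

For a scale-closed class of admissible costs, \cref{th:nonexistence} and \eqref{eq:kappa} show that $\ex(\CC)$ is within absolute constant factors of $\sup_{c\in\CC}\kappa(c)$. For finer information we evaluate the order ratio.

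\subsection{Polynomial Costs}

Let $\mathcal P_d$ consist of the polynomials of degree at most $d\ge1$ with nonnegative coefficients.

\begin{theorem}
We have
\begin{equation}\label{eq:poly}
\pot(\mathcal P_d)=\max_{1\le k\le d}\ \sup_{y\ge1}\ \frac{(k+1)y^k+(y-1)^{k+1}}{k+y^{k+1}} .
\end{equation}
As $d\to\infty$, we have $\ex(\mathcal P_d)\ge\pot(\mathcal P_d)-d^{O(1)}2^{-d}\ge d-O(\log d)$.
\end{theorem}

\begin{proof}
Both $\first$ and $\last$ are linear in $c$, so it is enough to consider monomials, with $u=1$. This gives \eqref{eq:poly}. At $k=d$ and $y=d^{2/d}$, the fraction is at least $(d+1)/(y+1/d)=d-O(\log d)$. The fraction never exceeds $k+1$, and for $y\ge2$ it is at most $(k+3)/2$. So for large $d$ the maximum has $y<2$ and $k\ge d-O(\log d)$. Now apply \cref{lem:convexlb}, using $\sigma(x^k)=2^k$ and $\Delta(y-1,1)\le(k+1)\,\first(1,y)$.
\end{proof}

For $d=2$ and $y=1+t$, the fraction is $1+3t/(t^3+3t^2+3t+3)$. It is largest when $2t^3+3t^2=3$, where it equals $t+\frac12$. So $\pot(\mathcal P_2)$ is the real root of $4\rho^3-3\rho=5$. The values for $d=3,4$ in \cref{table} are numerical evaluations of \eqref{eq:poly}. The three lower bounds there follow by substituting $c(x)=x^d$, $u=1$ and $y=1.6$ in \eqref{eq:convexlb}.

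\subsection{Concave Costs}

\begin{theorem}
The class of all nondecreasing concave costs has convergence threshold $(1+\sqrt3)/2$ and existence threshold at least $6/5$.
\end{theorem}

\begin{proof}
Every such cost is an affine function plus a nonnegative mixture of functions $\min\{x,\theta\}$. By linearity and scaling, it is enough to compute the order ratio of $c(x)=\min\{x,1\}$. Put $t=y-u$. For $y\le1$ the ratio is $1$. For $y\ge1$, \eqref{eq:diff} gives
\[
\frac{\first(u,y)}{\last(u,y)}-1=\frac{\min\{u,1\}^2-\max\{1-t,0\}^2}{2u+2F(t)} .
\]
This is largest when $u=1$ and $t\le1$, where it equals $(2t-t^2)/(2+t^2)$. The maximum is $(\sqrt3-1)/2$, at $t=\sqrt3-1$. For the second claim, take this $c$ and $u=1$ in \cref{lem:concavelb}.
\end{proof}

\subsection{Queueing Delays}

Let $c_\varepsilon(x)=1/(1-x)$ for $x\le1-\varepsilon$, continued along its tangent for larger loads. Let $\mathcal Q_\varepsilon$ be the class of its scalings.

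\begin{theorem}
As $\varepsilon\to0$, we have $\pot(\mathcal Q_\varepsilon)=(1+o(1))/\big(\varepsilon\sqrt{2\ln(1/\varepsilon)}\big)$, and $\ex(\mathcal Q_\varepsilon)$ has the same order of growth.
\end{theorem}

\begin{proof}
Put $\Lambda=\ln(1/\varepsilon)$. On $(0,1-\varepsilon]$, the quantity $y\,c_\varepsilon(y)/F(y)=(e^{F(y)}-1)/F(y)$ is increasing. From $1-\varepsilon$ on, write $c_\varepsilon(y)=r/\varepsilon$. Then $y\le1+\varepsilon r$ and $F(y)=\Lambda+(r^2-1)/2\ge r\sqrt{2\Lambda-1}$. So $\rho\le\kappa\le1/(\varepsilon\sqrt{2\Lambda-1})+2$. Conversely, $u=1-\Lambda^{-1/2}$ and $r=\sqrt{2\Lambda}$ give $\last\ge ur/\varepsilon$ and $\first\le\sqrt\Lambda+2\Lambda$. Apply \cref{th:cycles,th:nonexistence}.
\end{proof}

\subsection{Mixtures of Cost Functions}

As observed in~\cite{GP20}, a resource whose cost is a sum can be split into one resource per summand. So for a scale-closed class $\CC$, allowing finite sums of its members changes neither threshold. Our results thus extend to these sums, which need not be convex or concave. For example, sums of polynomials from $\mathcal P_d$ and nondecreasing concave costs have convergence threshold exactly $\max\{\pot(\mathcal P_d),(1+\sqrt3)/2\}$.

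\appendix
\section{Technical Lemmas}

\begin{proof}[Proof of \cref{lem:slide}]
With $u=y-b$, define
\[
p[b,y]=\begin{cases}\frac1a\big(c'(y)-\gamma\,c(b)/u\big)&\text{in the convex case,}\\[2pt] c'(y)-\gamma\,c(y)/u&\text{in the concave case.}\end{cases}
\]

(a) The bound $p[b,y]\preceq c'(y)$ is immediate. In the convex case, enlarging the interval does not decrease $c'(y)$ and does not increase $c(b)/u$. In the concave case, put $u_1=y_1-b_1$. Then $c'(y_1)\ge c'(y)$ and $c(y_1)/u_1\ge c(b+u_1)/u_1\ge c(y)/u$. Since $\gamma<0$, this gives $p[b_1,y_1]\ge p[b,y]$.

(b) Almost everywhere, $\partial_uK=c(y)-c(b)$ and $\partial_yK=u\,c'(y)+c(b)-a\,c(y)$. In both cases, $\partial_uK+\tau\,\partial_yK=u\,p[b,y]$. Since $0<\tau\le1$, the intervals along the slide are nested and grow with $u$. Integrate along the slide and use (a).

(c) In the convex case, the left side equals $\int_0^u(as-\gamma u)\,c'(b+s)\,ds-\gamma u\,c(b)$. The positive part of $as-\gamma u$ has integral $u^2/(2a)$ over $[0,u]$. So the left side is at most
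\[
\frac{u^2c'(y)}{2a}-\gamma u\,c(b)=\tfrac12p[b,y]\,u^2-\Big(1-\frac1{2a}\Big)\gamma u\,c(b),
\]
and $1-\frac1{2a}\ge\frac12$. In the concave case, combine $\Delta(u,b)\ge\frac12u^2c'(y)$ with $\int_b^yc\ge\frac12u\,[c(b)+c(y)]$.
\end{proof}

\begin{lemma}\label{lem:convexaux}
Let $c$ be nonconstant, nondecreasing and convex.
\begin{enumerate}
\item[(a)] If $\last(u,y)\le(1+\xi)\,\first(u,y)$ whenever $u\le y\le2u$, then $\rho(c)\le1+2\xi$.
\item[(b)] If $c(y)>0$ and $\kappa=y\,c(y)/F(y)$, then $\kappa(\kappa+1)\le12(\sigma(c)-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $0<u\le x\le x'$,
\[
\frac{\Delta(u,x'-u)-\Delta(u,x-u)}u=c(x')-c(x)-\int_0^1\big[c(x'-tu)-c(x-tu)\big]\,dt .
\]
By convexity this is nondecreasing in $u$. If $x'\le2x$, then comparing with $u=x$ and using \eqref{eq:diff} gives
\[
\Delta(u,x'-u)-\Delta(u,x-u)\le\frac ux\,\xi\,\first(x,x')\le\xi\Big[u\,c(x)+\int_x^{x'}c\Big].
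\]
Given $y>u$, choose $u=x_0<x_1<\dots<x_n=y$ with $x_1\le2u$ and $x_{j+1}=2x_j$ for $j\ge1$. For $j\ge1$ we have $u\,c(x_j)\le\int_{x_j}^{x_{j+1}}c$. Summing over $j$ gives $\last(u,y)-\first(u,y)\le2\xi\,\first(u,y)$.

(b) We may assume $\sigma=\sigma(c)<\infty$, so that $c$ is positive on $(0,\infty)$. We have
\[
c(y)^2=c(0)^2+2\int_0^yc\,c'\le F(y)^2/y^2+2c'(y)F(y).
\]
By convexity, $F(y)\ge\frac y2c(3y/4)$ and $\frac y2c'(y)\le c(3y/2)-c(y)\le(\sigma-1)\,c(3y/4)$. Hence $\kappa^2\le1+8(\sigma-1)$. As $\sigma\ge2$, this gives $\kappa^2\le9(\sigma-1)$ and $\kappa\le3(\sigma-1)$.
\end{proof}

\begin{lemma}\label{lem:concaveaux}
Let $c$ be nondecreasing and concave, and let $\alpha\ge1$. If \eqref{eq:concavelb} fails for all $u>0$, then $\rho(c)-1\le14(\alpha-1)$.
\end{lemma}

\begin{proof}
Put $D(u)=2c(u)-c(u/2)-c(3u/2)$. By the hypothesis and concavity,
\[
D(u)\le(\alpha-1)\,[2c(3u/2)+c(u/2)]\le\tfrac72(\alpha-1)\,c(u).
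\]
Let $\mu=-dc'$, a nonnegative measure on $(0,\infty)$. Then $D(u)=\int\max\{u/2-|t-u|,0\}\,d\mu(t)$. For fixed $t$, this integrand has integral $2t^2/9$ over $u\in[0,4t/3]$. By \eqref{eq:Delta} and \eqref{eq:diff}, for $0<w\le y$,
\begin{align*}
\first(w,y)-\last(w,y)&\le\int_0^ys\,[c'(s)-c'(y)]\,ds=\int_{(0,y]}\frac{t^2}2\,d\mu(t)\\
&\le\frac94\int_0^{4y/3}D(u)\,du\le\frac{63}8(\alpha-1)\,F(4y/3).
\end{align*}
Concavity gives $F(4y/3)\le\frac{16}9F(y)$, and $F(y)\le\last(w,y)$. So the last expression is at most $14(\alpha-1)\,\last(w,y)$.
\end{proof}

\end{document}
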